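# A SHORT PROOF OF THE CONVERGENCE OF ADAFACTOR IN NON-CONVEX SMOOTH STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adafactor saves memory by rebuilding its second-moment matrix from row and column sums. The rebuilt matrix is a nonlinear function of the current stochastic gradient, and this accounts for most of the length of the existing convergence proof. We observe that the rebuilding map is 1-Lipschitz. Together with Hoeffding's lemma, this gives a short proof of the high-probability convergence theorem for stochastic Adafactor, under unchanged assumptions. For the decay rate $1-1/k^c$ with $1/2\le c\le1$, the proof improves the bound $\tilde{\mathcal O}(1/T^{c-1/2})$ to $\tilde{\mathcal O}(1/\sqrt T)$. Two further elementary estimates recover the known explicit constants, and a growing clipping threshold needs no additional probabilistic argument.

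## 1 INTRODUCTION

Adafactor (Shazeer & Stern, 2018) is an adaptive gradient method for the problem

$$\min_{X\in\mathbb R^{n\times m}} f(X)=\mathbb E_Z[l(X;Z)],$$

with $f$ smooth and possibly non-convex. It stores $m+n$ second-moment statistics, where Adam (Kingma & Ba, 2015) stores $mn$.

The paper *Convergence of Adafactor under Non-Convex Smooth Stochastic Optimization*, cited below as [S], studies the method under bounded stochastic gradients. Its main theorem [S, Theorem 6.1, stated formally as Theorem B.1] concerns Adafactor without update clipping. It gives, with probability at least $1-\delta$,

$$\min_{k\in[T]}\|\nabla f(X_k)\|_F^2=\mathcal O\left(\frac{\log(T/\delta)}{T^{c-1/2}}\right).$$

The proof uses seven technical lemmas. It builds a factorized proxy step-size, estimates the difference of two rational expressions term by term, compares the update with Adam's, and extends a summation inequality for Adam. This suggests a question:

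> *Is there one property of the factorization from which convergence follows directly?*

We show that Lipschitz continuity is such a property. Our contributions are the following.

- We prove the main theorem of [S] from one derivative computation and Hoeffding's lemma. The proof gives the rate $\tilde{\mathcal O}(1/\sqrt T)$ for every $c\in[1/2,1]$. At the default $c=0.8$, the rate stated in [S] is $\tilde{\mathcal O}(T^{-0.3})$.
- We recover both explicit bounds of [S, Theorem B.1]: the dimension-free one and the one of order $\epsilon_1^{-1}\log(1/\epsilon_1)$.
- We deduce the theorem with update clipping [S, Theorem 7.1] in a few lines, for any thresholds tending to infinity.

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Sections 5 and 6 state the results, and Section 7 explains where the proof becomes shorter. Complete proofs are in the appendix.

## 2 RELATED WORK

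**Convergence of Adafactor.** The closest works are [S] and Hong & Lin (2025). The latter treats sub-Gaussian noise, a setting we do not consider. It also relies on a proxy step-size and a comparison with Adam, and it adds an induction argument. Gao & Tan (2026) write Adafactor as a stochastic approximation scheme with a remainder, for a local analysis aimed at statistical inference.

**Convergence of adaptive methods.** Comparing an adaptive step-size with one that does not see the current sample is a standard device (Zaheer et al., 2018; Ward et al., 2020; Défossez et al., 2022), and we keep it. Li & Orabona (2020) and Zhu & Huang (2026) give high-probability bounds for methods whose step-sizes are predictable by design. The view that a slowly moving preconditioner causes only a small bias also appears in Massé & Ollivier (2020) and Dereich & Jentzen (2026).

**Borrowed techniques.** Absorbing a martingale's variance into the descent term follows Li & Orabona (2020) and [S]. Summation by parts against non-decreasing random weights is used by Ivgi et al. (2023). Appendix A.4, which serves only to refine constants, uses Young's inequality as in [S] and the logarithmic telescoping idea of Défossez et al. (2022, Lemma 5.2). We prove each of these steps in the form we need.

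## 3 PROBLEM SETUP

**Notations.** We write $[T]=\{1,\dots,T\}$. For matrices, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|_\infty$ is the largest absolute entry. The product $\odot$, quotients, roots and inequalities act entrywise. A scalar added to or compared with a matrix stands for that multiple of the all-ones matrix $\mathbf 1$. Finally, $\mathrm{RMS}(X)=\|X\|_F/\sqrt{mn}$.

**Assumptions.** Our hypotheses on $f$ and the gradient oracle $g$ are those of [S]. For all $X,Y$:

- **(A1)** $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$;
- **(A2)** $f(X)\ge f^*>-\infty$;
- **(A3)** $\mathbb E_Z[g(X,Z)]=\nabla f(X)$;
- **(A4)** $\|g(X,Z)\|_F\le G$ almost surely, where $G>0$.

The samples $Z_k$ are independent, and $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. A quantity with index $k$ is *predictable* if it is $\mathcal F_{k-1}$-measurable. We set $\Delta=f(X_1)-f^*$ and $\bar G_k=\nabla f(X_k)$. By (A3) and (A4), $\|\bar G_k\|_F\le G$.

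## 4 A REVIEW OF THE ALGORITHM

**Algorithm 1 (Adafactor).** Fix $X_1$, constants $\epsilon_1,\epsilon_2>0$ and thresholds $d_k\in(0,\infty]$. Start from $\boldsymbol R_0=0$ and $\boldsymbol C_0=0$. For $k\ge1$, compute

$$\begin{aligned}
G_k&=g(X_k,Z_k),\\
\boldsymbol R_k&=\beta_{2,k}\boldsymbol R_{k-1}+(1-\beta_{2,k})(G_k\odot G_k+\epsilon_1)\mathbf 1_m,\\
\boldsymbol C_k&=\beta_{2,k}\boldsymbol C_{k-1}+(1-\beta_{2,k})\mathbf 1_n^\top(G_k\odot G_k+\epsilon_1),\\
W_k&=\boldsymbol R_k\boldsymbol C_k/(\mathbf 1_n^\top \boldsymbol R_k),\qquad U_k=G_k/\sqrt{W_k},\\
\eta_k&=\rho_k\max\{\epsilon_2,\mathrm{RMS}(X_k)\},\qquad \tau_k=1/\max\{1,\mathrm{RMS}(U_k)/d_k\},\\
X_{k+1}&=X_k-\eta_k\tau_kU_k.
\end{aligned}$$

**Update clipping.** We keep the clipping factor $\tau_k$ separate from $\eta_k$. Taking $d_k=\infty$ turns clipping off.

**Decay rate and step-sizes.** As in [S], for $\rho_0>0$ and $1/2\le c\le1$ we take

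$$\beta_{2,1}=1/2,\qquad\beta_{2,k}=1-1/k^c\quad(k\ge2),\qquad\rho_k=\rho_0/\sqrt k\quad(k\ge1).\tag{1}$$

The scale of the iterates is recorded by the predictable non-decreasing sequence

$$M_k=\rho_0\max\{\epsilon_2,\mathrm{RMS}(X_1),\dots,\mathrm{RMS}(X_k)\}.$$

## 5 CONVERGENCE WITHOUT UPDATE CLIPPING

**Theorem 5.1.** *Assume (A1)–(A4), and run Algorithm 1 with (1) and $d_k=\infty$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\min_{k\in[T]}\|\nabla f(X_k)\|_F^2\le\frac1T\sum_{k=1}^T\|\nabla f(X_k)\|_F^2\le C\,\frac{1+\log(T/\delta)}{\sqrt T}.$$

*Here $C$ is a quadratic polynomial in $M_T$ whose coefficients depend only on $G,L,\Delta,\rho_0,\epsilon_1,\epsilon_2$.*

Since $\sqrt T\ge T^{c-1/2}$, this contains [S, Theorem 6.1]. Theorem A.1 gives the explicit version.

### 5.1 DEPENDENCY ON THE HYPER-PARAMETERS

**The exponent $c$ and the dimension.** The coefficients of $C$ involve none of $c$, $m$ and $n$.

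**The constant $\epsilon_1$.** The shortest argument gives coefficients of order $\epsilon_1^{-3}$. On the same event, Theorem A.1 also gives the order $\epsilon_1^{-1}\log(1/\epsilon_1)$ at the rate of [S]. Appendix C compares the constants one by one.

**The scale of the parameters.** The bounds of [S] contain $\Theta_{\max}=\max_{k\le T}\|X_k\|_\infty$, and ours contain $M_T\le\rho_0(\epsilon_2+\Theta_{\max})$. In [S], a concentration parameter is chosen in terms of $\Theta_{\max}$, which requires reading it as a deterministic bound. Our proof allows the random value itself.

## 6 CONVERGENCE WITH UPDATE CLIPPING

**Theorem 6.1.** *Assume (A1)–(A4), and run Algorithm 1 with (1) and deterministic thresholds $d_k\to\infty$. Then the conclusion of Theorem 5.1 holds, with the coefficients of $C$ also depending on $\{d_k\}$.*

The choice $d_k=k^{c/(2(\alpha-1))}$ with $\alpha>1$ gives [S, Theorem 7.1], again with the improved rate. Theorem B.1 gives the explicit version.

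## 7 PROOF CHALLENGES AND TECHNIQUES

**Challenge I. The matrix $W_k$ depends nonlinearly on $G_k$.** As a result, $U_k$ is a biased direction, and $W_k$ obeys no linear recursion with which to measure the bias.

**Solution.** We write $W_k=\Phi(V_k)$, where $V_k$ is the ordinary moving average of squared gradients. Every partial derivative of $\Phi$ lies in $[-1,1]$. Deleting the current sample therefore changes $W_k$ by $\mathcal O(1-\beta_{2,k})$. The same holds for $1/\sqrt{W_k}$, because $\epsilon_1$ keeps $W_k$ away from zero. The accumulated bias is then of order

$$\sum_{k\le T}\rho_k(1-\beta_{2,k})\le\rho_0\sum_{k\le T}k^{-1/2-c}\le\rho_0(1+\log T).$$

This derivative computation replaces the key estimate [S, Lemma B.7] and the bounds on the proxy in [S, Lemma B.3]. Theorem 5.1 needs no Young's inequality, no comparison with Adam [S, Lemma B.4] and no logarithmic summation [S, Lemma B.5]. The rate improves because the error is linear in $1-\beta_{2,k}$, whereas [S] works with its square root.

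**Challenge II. The clipping factor also depends on $G_k$.** In [S], this leads to a second decomposition, a second martingale and an estimate of the clipping bias.

**Solution.** The updates $U_k$ are uniformly bounded. A threshold tending to infinity is therefore active for boundedly many steps, and we bound their cost pathwise.

## 8 CONCLUSIONS

The factorization in Adafactor is a 1-Lipschitz map. Up to an error of logarithmic total size, the method is therefore stochastic gradient descent with a bounded predictable preconditioner. The stochastic convergence theorems of [S] under (A1)–(A4) follow from this.

**Limitations.** As in [S], the stochastic gradients are bounded, and the constants depend polynomially on $1/\epsilon_1$ and on the scale of the iterates. We do not treat stochastic Adafactor with an arbitrary fixed clipping threshold.

## REFERENCES

[S] Anonymous. Convergence of Adafactor under non-convex smooth stochastic optimization. Manuscript.

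A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

S. Dereich and A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

Y. Gao and V. Y. F. Tan. Statistical inference for rank allocation in low-rank adaptation. arXiv:2607.20205, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Y. Hong and J. Lin. Theoretical investigation of Adafactor for non-convex smooth optimization. *NeurIPS*, 2025.

M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

P.-Y. Massé and Y. Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.

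N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21, 2020.

M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

X. Zhu and Z. Huang. High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736, 2026.

## A PROOF DETAILS WITHOUT UPDATE CLIPPING

Sums over $k$ run over $[T]$ unless stated otherwise. Put $M=M_T$ and

$$H=\sqrt{G^2+\epsilon_1},\qquad\mathcal G=G^2+mn\epsilon_1,\qquad\mu=\frac{\sqrt{mn}\,\epsilon_1}{2\sqrt{\mathcal G}}\ge\frac{\epsilon_1}{2H},\qquad K=\frac G\mu.$$

**Theorem A.1** (explicit version of Theorem 5.1). *In the setting of Theorem 5.1, with probability at least $1-\delta$,*

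$$\frac1T\sum_k\|\bar G_k\|_F^2\le\frac{2\sqrt2\,H}{\rho_0\epsilon_2\sqrt T}\left(\Delta+\frac{3MG^2}{H}\log\frac T\delta+B\right),\tag{2}$$

*where $B=\min\{B_1,B_2,B_3\}$ and*

$$\begin{aligned}
B_1&=K^2\left(\frac{MH^2}{\mu}+\frac{LM^2}2\right)(1+\log T),\\
B_2&=K^2\sum_k\left(\frac{\sqrt2\,HM}{k^{(1+c)/2}}+\frac{LM^2}{2k}\right),\\
B_3&=\frac{\mathcal G}{\epsilon_1}\left(2\sqrt2\,HM+LM^2\right)\left(\log\Big(2+\frac{2G^2}{\epsilon_1}\Big)+2\sum_k\frac1{k^c}\right).
\end{aligned}$$

Theorem 5.1 needs only $B_1$. The other two bounds serve to recover the constants of [S].

### A.1 PRELIMINARY

Let $\theta_k=1-\beta_{2,k}$. By (1),

$$\frac1{2k}\le\theta_k\le\frac1{k^c}\le\frac1{\sqrt k},\qquad\frac{\rho_0\epsilon_2}{\sqrt k}\le\eta_k\le\frac{M_k}{\sqrt k}.\tag{3}$$

For a matrix $V$ with positive entries, row sums $r_i$, column sums $q_j$ and total sum $s$, define

$$\Phi(V)_{ij}=r_iq_j/s.$$

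Starting from $e_0=0$ and $N_0=0$, let

$$e_k=(1-\theta_k)e_{k-1}+\theta_k\epsilon_1,\qquad N_k=(1-\theta_k)N_{k-1}+\theta_kG_k\odot G_k,\qquad V_k=e_k\mathbf 1+N_k.$$

By induction, $\epsilon_1/2\le e_k\le\epsilon_1$, $N_k\ge0$ and $\|N_k\|_1\le G^2$ for $k\ge1$. By linearity, $\boldsymbol R_k$ and $\boldsymbol C_k$ are the row and column sums of $V_k$, so $W_k=\Phi(V_k)$.

Deleting the current sample gives the predictable quantities

$$V_k^\circ=e_k\mathbf 1+(1-\theta_k)N_{k-1},\qquad A_k=\Phi(V_k^\circ)+\theta_kH^2,\qquad Q_k=\big\langle\bar G_k,\bar G_k/\sqrt{A_k}\big\rangle.$$

We use two textbook facts.

- *Descent lemma.* Under (A1), $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|_F^2$.
- *Hoeffding's lemma* (Hoeffding, 1963). If a real random variable satisfies $|Y|\le\sigma$, then $\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$.

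### A.2 TECHNICAL LEMMAS

The first lemma contains everything that Theorem 5.1 needs about the factorization.

**Lemma A.1.** *For matrices with positive entries, $\|\Phi(V)-\Phi(V')\|_\infty\le\|V-V'\|_1$. Moreover, for all $k\ge1$,*

$$\mu^2\le W_k\le A_k\le W_k+2\theta_kH^2,\qquad\theta_kH^2\le A_k\le2H^2,\qquad\|U_k\|_F\le K.\tag{4}$$

*Proof.* Put $x=r_i/s$ and $y=q_j/s$, both in $(0,1]$. Then

$$\frac{\partial\Phi(V)_{ij}}{\partial v_{i'j'}}=y\,\chi_{\{i'=i\}}+x\,\chi_{\{j'=j\}}-xy,$$

where $\chi$ denotes an indicator. This lies between $-xy\ge-1$ and $1-(1-x)(1-y)\le1$. Integrating along the segment from $V$ to $V'$ proves the Lipschitz bound.

For the pair $V_k,V_k^\circ$, it gives $\|W_k-\Phi(V_k^\circ)\|_\infty\le\theta_kG^2\le\theta_kH^2$. Hence $W_k\le A_k\le W_k+2\theta_kH^2$.

For the pair $V_k^\circ,e_k\mathbf 1$, it gives $0<\Phi(V_k^\circ)\le e_k+G^2\le H^2$, since $\Phi(e_k\mathbf 1)=e_k\mathbf 1$. Hence $\theta_kH^2\le A_k\le2H^2$.

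Finally, $V_k$ has $r_i\ge m\epsilon_1/2$, $q_j\ge n\epsilon_1/2$ and $s\le\mathcal G$. Thus $W_k\ge\mu^2$ and $\|U_k\|_F\le G/\mu$. ∎

The second lemma is the only probabilistic step.

**Lemma A.2.** *Let $Y_k=\eta_k\langle\bar G_k,G_k/\sqrt{A_k}\rangle$. With probability at least $1-\delta$,*

$$\sum_k\Big(\frac34\eta_kQ_k-Y_k\Big)\le\frac{3MG^2}H\log\frac T\delta.$$

*Proof.* Let $b_0=0$ and $b_k=3M_kG^2/H$, a predictable non-decreasing sequence. By (A3), $\mathbb E[Y_k\mid\mathcal F_{k-1}]=\eta_kQ_k$. By Cauchy–Schwarz, (4), and the bound $\eta_k/\sqrt{\theta_k}\le\sqrt2M_k$ from (3),

$$Y_k^2\le\eta_k^2G^2\big\|\bar G_k/\sqrt{A_k}\big\|_F^2\le\frac{\eta_k^2G^2Q_k}{H\sqrt{\theta_k}}\le\frac12b_k\eta_kQ_k.$$

Set $z_k=(\frac34\eta_kQ_k-Y_k)/b_k$. Hoeffding's lemma, applied conditionally with $\lambda=-1/b_k$, gives $\mathbb E[e^{z_k}\mid\mathcal F_{k-1}]\le1$. Hence $\mathbb E\exp(\sum_{k=t}^Tz_k)\le1$ for each $t\in[T]$.

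By Markov's inequality and a union bound, with probability at least $1-\delta$ all $T$ of these tail sums are at most $\log(T/\delta)$. On that event,

$$\sum_kb_kz_k=\sum_{t=1}^T(b_t-b_{t-1})\sum_{k=t}^Tz_k\le b_T\log\frac T\delta.\qquad∎$$

### A.3 PROOF OF THEOREM 5.1

Let $E_k=\langle\bar G_k,\ G_k/\sqrt{A_k}-G_k/\sqrt{W_k}\rangle$. The descent lemma gives

$$f(X_{k+1})\le f(X_k)-Y_k+\eta_kE_k+\frac L2\eta_k^2\|U_k\|_F^2.\tag{5}$$

Sum over $k$ and use (A2). On the event of Lemma A.2,

$$\frac12\sum_k\eta_kQ_k\le\Delta+\frac{3MG^2}H\log\frac T\delta+\mathcal R,\qquad\mathcal R:=\sum_k\left[\eta_k\Big(E_k-\frac{Q_k}4\Big)+\frac L2\eta_k^2\|U_k\|_F^2\right].$$

By (3) and (4), $\eta_kQ_k\ge\rho_0\epsilon_2\|\bar G_k\|_F^2/(H\sqrt{2T})$. So (2) holds with $\mathcal R$ in place of $B$.

**Estimating $\mathcal R$.** On $[\mu^2,\infty)$, the function $x^{-1/2}$ has Lipschitz constant $1/(2\mu^3)$. By Cauchy–Schwarz and (4),

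$$E_k\le G^2\big\|1/\sqrt{A_k}-1/\sqrt{W_k}\big\|_\infty\le\frac{K^2H^2}{\mu}\,\theta_k.$$

Now use $Q_k\ge0$, $\eta_k\theta_k\le M/k$, $\eta_k^2\le M^2/k$ and $\|U_k\|_F\le K$. Since $\sum_k1/k\le1+\log T$, we obtain $\mathcal R\le B_1$. Together with $\mu\ge\epsilon_1/(2H)$, this proves Theorem 5.1. ∎

### A.4 PROOF OF THEOREM A.1

It remains to show that $\mathcal R\le B_2$ and $\mathcal R\le B_3$. Both bounds are pathwise.

**The bound $B_2$.** Let $\bar g,u,a,w$ be corresponding entries of $\bar G_k,U_k,A_k,W_k$. By Young's inequality, their contribution to $E_k$ satisfies

$$-\frac{\bar g\,u\,(\sqrt a-\sqrt w)}{\sqrt a}\le\frac{\bar g^2}{4\sqrt a}+u^2\,\frac{(\sqrt a-\sqrt w)^2}{\sqrt a}.$$

By (4), the last fraction is at most $\sqrt a-\sqrt w\le\sqrt{a-w}\le H\sqrt{2\theta_k}$. Thus $E_k-Q_k/4\le H\sqrt{2\theta_k}\,\|U_k\|_F^2$, and (3) gives

$$\mathcal R\le\sum_k\left(\frac{\sqrt2\,HM}{k^{(1+c)/2}}+\frac{LM^2}{2k}\right)\|U_k\|_F^2\le B_2.\tag{6}$$

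**The bound $B_3$.** Let $h_{k,i}$ and $r_{k,i}$ be the $i$-th row sums of $G_k\odot G_k$ and $V_k$. The matrix $V_k$ has $s/q_j\le2\mathcal G/(n\epsilon_1)$, so

$$\|U_k\|_F^2\le\frac{2\mathcal G}{\epsilon_1}\cdot\frac1n\sum_{i=1}^n\frac{h_{k,i}}{r_{k,i}}.$$

We have $h_{1,i}/r_{1,i}\le2$. For $k\ge2$, we have $\theta_k=k^{-c}\le3/4$, so $-\log(1-\theta_k)\le2\theta_k$. The recursion for $V_k$ and the inequality $1-x\le-\log x$ then give

$$\frac{h_{k,i}}{k^c\,r_{k,i}}\le1-\frac{(1-\theta_k)r_{k-1,i}}{r_{k,i}}\le\log\frac{r_{k,i}}{r_{k-1,i}}+\frac2{k^c}.$$

The logarithms telescope, and $r_{T,i}/r_{1,i}\le(G^2+m\epsilon_1)/(m\epsilon_1/2)\le2+2G^2/\epsilon_1$. Hence

$$\sum_k\frac{\|U_k\|_F^2}{k^c}\le\frac{2\mathcal G}{\epsilon_1}\left(\log\Big(2+\frac{2G^2}{\epsilon_1}\Big)+2\sum_k\frac1{k^c}\right).$$

Both $k^{-(1+c)/2}$ and $k^{-1}$ are at most $k^{-c}$, so the first inequality in (6) yields $\mathcal R\le B_3$. ∎

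## B PROOF DETAILS WITH UPDATE CLIPPING

**Theorem B.1** (explicit version of Theorem 6.1). *In the setting of Theorem 6.1, let $k_0$ be the number of indices $k\ge1$ with $d_k<K/\sqrt{mn}$. With probability at least $1-\delta$, inequality (2) holds with $B$ replaced by $B+J$, where*

$$J=2MGK\sqrt{\min\{k_0,T\}}.$$

*Proof.* Both lemmas and all the bounds on $\mathcal R$ use the update of $X_k$ only through its predictability, so they remain valid. Since $0<\tau_k\le1$, inequality (5) holds after adding to its right side the term

$$\eta_k(1-\tau_k)\langle\bar G_k,U_k\rangle\le(1-\tau_k)\,MGK/\sqrt k.$$

By (4), $\mathrm{RMS}(U_k)\le K/\sqrt{mn}$, so $\tau_k<1$ for at most $k_0$ indices. The sum of $k^{-1/2}$ over any $p$ distinct positive integers is at most $2\sqrt p$. The added terms therefore total at most $J$. ∎

Since $K/\sqrt{mn}\le2GH/\epsilon_1$ and $d_k\to\infty$, the number $k_0$ is bounded in terms of $G$, $\epsilon_1$ and $\{d_k\}$ alone. Theorem 6.1 follows.

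## C RECOVERING THE CONSTANTS OF [S]

This appendix checks that our bounds imply the formal statements [S, Theorems B.1 and D.1]. With $\bar M=\rho_0(\epsilon_2+\Theta_{\max})\ge M$, the constants there are, in our notation,

$$C_0=\frac{2\sqrt{2\mathcal G}}{\rho_0\epsilon_2},\qquad C_0'=\frac{2\sqrt2}{\rho_0\epsilon_2}\sqrt{\frac{G^4}{mn\epsilon_1}+G^2+\epsilon_1},\qquad C_1=\Delta+\frac{24G^2\bar M}{\sqrt{\epsilon_1}},$$

$$C_2=\min\{m,n\}\frac{\mathcal G}{\epsilon_1}\big(32\sqrt{\mathcal G}\,\bar M+4L\bar M^2\big),\qquad C_3=\frac{C_2}4\log\Big(2+\frac{2G^2}{\epsilon_1}\Big),$$

$$C_2'=4K^2\Gamma\bar M,\qquad C_3'=\frac{LK^2\bar M^2}2,\qquad D_1(\alpha)=\frac{\bar MGK}2\Big(\frac K{\sqrt{mn}}\Big)^{\alpha-1}.$$

Here $\Gamma\ge H$ is the sum of the constants called $G_1$ and $G_2$ in [S, (40)]. We have corrected one misprint. The printed $C_0'$ has $G^2$ and $G$ in place of $G^4$ and $G^2$, which comes from the expansion of $(G^2+m\epsilon_1)(G^2+n\epsilon_1)$ in [S, Lemma B.3].

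**Small $T$.** Each bound of [S] is at least $\min\{C_0,C_0'\}\min\{C_2,C_2'\}/\sqrt T$. Since $K^2\ge4G^2/\epsilon_1$, this is at least $32\sqrt2\,G^2/\sqrt T$. For $T\le20$ the bounds therefore follow from $\|\bar G_k\|_F\le G$. Assume from now on that $T\ge21$, so $\log T\ge3$.

**Without clipping.** Term by term,

$$\frac{2\sqrt2\,H}{\rho_0\epsilon_2}\le\min\{C_0,C_0'\},\qquad\Delta+\frac{3MG^2}H\log\frac T\delta\le C_1\log\frac T\delta,$$

$$B_3\le C_3+C_2\sum_kk^{-c},\qquad B_2\le C_2'\sum_kk^{-(1+c)/2}+C_3'\sum_kk^{-1}.$$

Bounding the sums by integrals gives the four inequalities [S, (33)–(36)].

**With clipping.** For $d_k=k^{c/(2(\alpha-1))}$, we have $k_0\le(K/\sqrt{mn})^{2(\alpha-1)/c}$. Therefore

$$J\le2MGK\,k_0^{c/2}\,T^{(1-c)/2}\le4D_1(\alpha)\,T^{(1-c)/2}.$$

If $c=1$, the factor $4T^{(1-c)/2}$ is at most $1+\log T$. If $c<1$, it is at most $2T^{(1-c)/2}/(1-c)$. In that case it is also at most $T^{1-c}/(1-c)$, because $T^{(1-c)/2}\ge\frac e2(1-c)\log T\ge4(1-c)$. These three estimates give [S, (91)–(94)].

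## D A REMARK ON THE FULL-BATCH CASE

A separate deterministic statement [S, Theorem 5.1] concerns $G_k=\bar G_k$ with $\|\bar G_k\|_F\le G$, a fixed threshold $d$, $\beta_{2,1}=1/2$, and arbitrary $\beta_{2,k}\in(0,1)$ for $k\ge2$.

For $\rho_k=\rho_0/\sqrt k$, the argument of [S] is already short. In our notation, (4) still holds and $\tau_k\ge\tau:=\min\{1,d\sqrt{mn}/K\}$. Hence

$$f(X_{k+1})\le f(X_k)-\frac{\tau\rho_0\epsilon_2}{H\sqrt{2k}}\|\bar G_k\|_F^2+\frac{LK^2M^2}{2k},$$

and summing gives the rate $\mathcal O(\log T/\sqrt T)$.

The rate $\mathcal O(\log T/T)$ claimed there for constant $\rho_k$ does not hold for an arbitrary constant. Take $m=n=1$, $f(x)=x^2/2$, $X_1=\epsilon_1=\epsilon_2=1$, $d=1/2$ and $\rho_k=4$. As long as all iterates have modulus one, $W_k\le2$, so $|U_k|>d$ and $X_{k+1}=-X_k$. Thus $|f'(X_k)|=1$ for every $k$. The stochastic theorems do not rely on that claim.
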